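# Circulation, Flux and Convergence of Fictitious Play in Perturbed 2×2 Games

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bendixson's Criterion, Fictitious Play, Green's Theorem, Learning, Nash Equilibrium, Stochastic Approximation

## Abstract

Benaïm and Hirsch proved that in a 2×2 game with randomly perturbed payoffs and Lipschitz Nash map, the limit set of fictitious play is almost surely a point or a monotone arc of equilibria. Their proof uses the limit set theorem of stochastic approximation and the topology of chain recurrent sets.

We give a short proof under the same hypotheses, using Green's theorem for polygons and the convergence of square integrable martingales. No differential equation is involved. A further elementary argument shows that arcs do not occur, so the process converges almost surely whatever the set of equilibria.

## Contents

0. Introduction
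1. The Perturbed Game
2. Limits of Empirical Frequencies
3. Polygons Arising from Fictitious Play
4. Proof of Theorem 2.2
5. Proof of Theorem 2.3
6. References

## 0 Introduction

One way to justify an equilibrium is to show that players who know little about the game can learn it. In the model of Fudenberg and Kreps (1993), payoffs are redrawn at each round, and each player best responds to the past frequencies of her opponent's actions. For 2×2 games, Fudenberg and Kreps proved convergence in the case of a unique, completely mixed equilibrium. Kaniovski and Young (1995) treated generic games with small noise.

The general result is Theorem 2.2 of Benaïm and Hirsch (1997). A proof of it has to cope with three difficulties:

(i) The equilibria may be degenerate, and there may be infinitely many.

(ii) The noise in a player's payoff may depend on both actions, so her response need not be monotone in her opponent's frequency.

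(iii) Excluding periodic orbits of the mean motion is not enough, since a noisy path could circulate along a chain of orbits and equilibria.

**Earlier Approaches** The pair $x_k$ of empirical frequencies satisfies

$$x_{k+1}-x_k=\frac1{k+1}\,[F(x_k)+Z_{k+1}],$$

where the $Z_k$ are martingale differences and $F$ is a planar vector field of divergence $-2$. Benaïm and Hirsch first apply the theorem of Benaïm (1996) that the limit set is chain recurrent for the flow of $F$. Since this flow contracts area, no compact invariant set separates the plane. Dimension theory and a theorem of Hirsch and Pugh (1988) on the cohomology of chain recurrent sets then show that the limit set consists of equilibria.

The account in Benaïm (1999) also goes through chain recurrence. Anikushin (2026) has recently treated the deterministic step in great generality, by means of Čech cohomology and local sections. An application of his result to fictitious play would still need the limit set theorem.

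Hofbauer and Sandholm (2002) and Hofbauer and Hopkins (2005) use explicit Lyapunov functions for zero-sum and potential games. Their perturbations give monotone responses in the 2×2 case, and so do not cover (ii).

### The Main Results

We prove the theorem of Benaïm and Hirsch from one inequality:

*Around any closed polygon, the circulation of $F$ is at most a constant times the total absolute flux of $F$ across the polygon.*

After a vanishing correction, the sample path is a polygon whose $k$th edge is the vector $F(x_k)/(k+1)$. The absolute flux across this polygon is finite. Its circulation is $\sum_k\|F(x_k)\|^2/(k+1)$, up to a finite error. Hence this series converges, and it follows that $F(x_k)\to0$. The argument never examines the equilibria or the orbits joining them, which is why (i)–(iii) cause no trouble.

Several ingredients are classical. The use of Green's theorem against recurrence is due to Bendixson (1901), and our inequality is a quantitative form of his criterion. Absorbing the tail of the noise into the state is a standard device in stochastic approximation (see Kushner and Yin (2003)). The passage from a convergent series to $F(x_k)\to0$ is familiar from gradient methods (see Bertsekas and Tsitsiklis (2000)). Our contribution is to obtain that series by comparing circulation with flux along the sample path.

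We also show that $\{x_k\}$ always converges almost surely. For smooth area-contracting flows, convergence to a single equilibrium is known through center manifold theory; see the introduction of Anikushin (2026). Benaïm (2016) obtains results of this kind for stochastic gradients from shadowing and Łojasiewicz inequalities. We have not found the present statement, for Lipschitz Nash maps, in the literature.

### Outline of Contents

Section 1 describes the model and Section 2 states the theorems. Sections 3 and 4 contain the whole proof of the theorem of Benaïm and Hirsch. Section 5, which that proof does not use, rules out arcs.

## 1 The Perturbed Game

Two players each have the actions $1$ and $2$. Their payoff matrices in round $k$ are $\mathbf U^1_k$ and $\mathbf U^2_k$, with rows indexed by the player's own action. The pairs $(\mathbf U^1_k,\mathbf U^2_k)$ are independent and identically distributed. The two matrices in a pair may be dependent.

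A mixed strategy is identified with the probability $t\in I=[0,1]$ of action 1. Against $t$, the advantage to player $i$ of action 1 over action 2 is

$$D^i_k(t)=t\,(\mathbf U^i_k[1,1]-\mathbf U^i_k[2,1])+(1-t)\,(\mathbf U^i_k[1,2]-\mathbf U^i_k[2,2]).$$

Her *best response* to $t$ is action 1 if $D^i_k(t)>0$, and action 2 otherwise. Ties are assumed to be negligible:

**Hypothesis 1.1** *For $i=1,2$ and every $t\in I$, $\mathsf P\{D^i_k(t)=0\}=0$.*

The *Nash map* $\nu:I^2\to I^2$ is

$$\nu(s,t)=(f(t),g(s)),\qquad f(t)=\mathsf P\{D^1_k(t)>0\},\quad g(s)=\mathsf P\{D^2_k(s)>0\}.$$

For an action profile $a=(a^1,a^2)$, let $\hat\nu(s,t)_a$ be the probability that $a^1$ is player 1's best response to $t$ and $a^2$ is player 2's best response to $s$. This defines the *joint best response map* $\hat\nu$.

The *game vector field* is $F(x)=\nu(x)-x$, that is,

$$F(s,t)=(f(t)-s,\ g(s)-t).$$

Its zeroes are the *Nash distribution equilibria*. They form the set

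$$\mathcal E=\{(s,t)\in I^2:\ s=f(t),\ t=g(s)\}.$$

### The Learning Process

The first action profile $a_1$ is arbitrary, and independent of later payoffs. The *state* $x_k\in I^2$ lists the frequencies with which the two players have used action 1 in rounds $1,\dots,k$. In round $k+1$ each player best responds to her opponent's frequency, which produces the profile $a_{k+1}$. The *joint frequency matrix* is

$$C_k[a]=\tfrac1k\,\#\{j\le k: a_j=a\}.$$

Let $\mathcal F_k$ be the sigma field generated by $a_1,\dots,a_k$. The payoffs in round $k+1$ are independent of $\mathcal F_k$, so

$$\mathsf P\{a_{k+1}=a\mid\mathcal F_k\}=\hat\nu(x_k)_a. \tag{1}$$

Let $\mathbf a_k\in\{0,1\}^2$ indicate which players use action 1 in round $k$. Put $\gamma_k=1/(k+1)$ and $Z_{k+1}=\mathbf a_{k+1}-\nu(x_k)$. Then

$$x_{k+1}-x_k=\gamma_k(\mathbf a_{k+1}-x_k)=\gamma_k[F(x_k)+Z_{k+1}],\qquad \mathsf E(Z_{k+1}\mid\mathcal F_k)=0. \tag{2}$$

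In the Euclidean norm we have

$$\|F(x_k)\|\le2,\qquad \|x_{k+1}-x_k\|\le2\gamma_k,\qquad \mathsf E\|Z_{k+1}\|^2\le1. \tag{3}$$

## 2 Limits of Empirical Frequencies

The only further assumption is the following.

**Hypothesis 2.1** *The Nash map is Lipschitz continuous.*

Let $L$ denote the *limit set* of $\{x_k\}$, the set of limits of its convergent subsequences. The two hypotheses and the next theorem are numbered as in Benaïm and Hirsch (1997).

**Theorem 2.2 (Benaïm and Hirsch)** *Assume Hypotheses 1.1 and 2.1.*

**(a)** *Almost surely $L\subset\mathcal E$, and $L$ is a point or a compact arc. In the second case $L$ is the graph of a strictly monotone function over the first axis, and of its inverse over the second.*

**(b)** *If $\mathcal E$ is at most countable, then $\{x_k\}$ converges almost surely to a point of $\mathcal E$.*

**(c)** *If $x_*\in\mathcal E$ and $\mathsf P\{x_k\to x_*\}>0$, then $\mathsf P\{C_k\to\hat\nu(x_*)\mid x_k\to x_*\}=1$.*

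The countability assumption in (b) can be dropped:

**Theorem 2.3** *Assume Hypotheses 1.1 and 2.1. Almost surely $\{x_k\}$ converges to a random point $x_\infty\in\mathcal E$, and $C_k\to\hat\nu(x_\infty)$.*

**Remark 2.4** Difficulties (i) and (ii) arise in simple games. If $D^i(t)=2t-1+\eta^i$ with $\eta^i$ uniform on $[-1,1]$, then $\mathcal E$ is the whole diagonal of $I^2$. If $D^1(t)=1+t\xi+(1-t)\xi'$ with $\xi,\xi'$ independent standard normal variables, then $f$ increases on $[0,\frac12]$ and decreases on $[\frac12,1]$.

## 3 Polygons Arising from Fictitious Play

We use three textbook results.

- *Green's theorem.* Let a simple closed polygon bound the region $\Omega$, and let $G$ be a $C^1$ vector field on the plane. The counterclockwise circulation of $G$ is $\iint_\Omega\operatorname{curl}G$, and its outward flux is $\iint_\Omega\operatorname{div}G$.
- *Martingale convergence.* A series of martingale differences with summable second moments converges almost surely and in mean square.
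- *Kronecker's lemma.* If $\sum_k c_k/(k+1)$ converges, then $(c_1+\dots+c_n)/(n+1)\to0$.

Let $K$ be a Lipschitz constant for $f$ and $g$, and put $M=K+1$. Extend $f$ and $g$ continuously to $\mathbf R$ by making them constant on each side of $I$. Then $F$ is defined on the whole plane and is $M$-Lipschitz.

### Circulation and Flux

Let $\Gamma$ be an oriented polygonal path with finitely many edges. It may cross or retrace itself. Write $\tau$ for its unit tangent, $n$ for $\tau$ turned clockwise through a right angle, and $d\ell$ for arc length. Define

$$W(\Gamma)=\int_\Gamma\big(\langle F,\tau\rangle-K\,|\langle F,n\rangle|\big)\,d\ell .$$

This quantity is additive when paths are concatenated. Edges of length zero are ignored.

**Lemma 3.1** *If $\Gamma$ is closed, then $W(\Gamma)\le0$.*

**Proof** By mollification, $f$ and $g$ are uniform limits of smooth $K$-Lipschitz functions. Since $W(\Gamma)$ passes to the limit, we may assume they are smooth. Then

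$$\operatorname{div}F=-2,\qquad |\operatorname{curl}F|=|g'(s)-f'(t)|\le2K.$$

If $\Gamma$ is a simple closed polygon bounding $\Omega$, with either orientation, Green's theorem gives

$$\int_\Gamma\langle F,\tau\rangle\,d\ell\ \le\ 2K\operatorname{Area}(\Omega)\ =\ K\left|\int_\Gamma\langle F,n\rangle\,d\ell\right|,$$

so $W(\Gamma)\le0$. If $\Gamma$ runs along one segment and back, the tangential terms cancel, and again $W(\Gamma)\le0$.

In general, mark the vertices of $\Gamma$ and all intersection points of nonparallel edges. Subdivide every edge at the marked points lying on it. Any two edges now either coincide as sets or share at most an endpoint. If the closed path passes through a vertex twice, split it there into two closed paths with fewer edges. Repeating this, we decompose $\Gamma$ into finitely many paths of the two kinds already treated. Additivity finishes the proof. **QED**

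### The Corrected Path

**Lemma 3.2** *Almost surely the series $r_k=\sum_{j\ge k}\gamma_jZ_{j+1}$ converge, $r_k\to0$, and $\sum_k\gamma_k\|r_k\|<\infty$.*

**Proof** The first two assertions follow from (2), (3) and martingale convergence. Martingale differences are orthogonal, so $\mathsf E\|r_k\|^2\le\sum_{j\ge k}\gamma_j^2\le1/k$. Therefore $\mathsf E\sum_k\gamma_k\|r_k\|\le\sum_k k^{-3/2}<\infty$. **QED**

Fix a sample path with these properties, and set $y_k=x_k+r_k$. The sequence $\{y_k\}$ is bounded and has limit set $L$. By (2),

$$y_{k+1}-y_k=\gamma_kF(x_k). \tag{4}$$

**Theorem 3.3** *Almost surely $\sum_k\gamma_k\|F(x_k)\|^2<\infty$ and $F(x_k)\to0$.*

**Proof** Put $u_k=\|F(x_k)\|$, and let $\sigma_k$ be the segment from $y_k$ to $y_{k+1}$. We claim that

$$W(\sigma_k)\ \ge\ \gamma_ku_k^2-2M^2\gamma_k(\|r_k\|+2\gamma_k). \tag{5}$$

This is clear if $u_k=0$. Otherwise $\sigma_k$ has tangent $\tau=F(x_k)/u_k$, by (4). The $M$-Lipschitz function $w\mapsto\langle w,\tau\rangle-K|\langle w,n\rangle|$ therefore takes the value $u_k$ at $w=F(x_k)$. Every point of $\sigma_k$ is within $\|r_k\|+2\gamma_k$ of $x_k$, and $F$ is $M$-Lipschitz. So the integrand in $W(\sigma_k)$ is at least $u_k-M^2(\|r_k\|+2\gamma_k)$. Since $\sigma_k$ has length $\gamma_ku_k\le2\gamma_k$, we obtain (5).

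Close the path $\sigma_1,\dots,\sigma_m$ with the segment $\rho_m$ from $y_{m+1}$ to $y_1$. Lemma 3.1 and (5) give

$$\sum_{k=1}^m\gamma_ku_k^2\ \le\ -W(\rho_m)+2M^2\sum_{k=1}^\infty\gamma_k(\|r_k\|+2\gamma_k).$$

The series on the right is finite by Lemma 3.2. The numbers $W(\rho_m)$ are bounded, because all the segments $\rho_m$ lie in one disk. Hence $\sum\gamma_ku_k^2<\infty$.

Finally, (3) gives $|u_{k+1}-u_k|\le2M\gamma_k$, so

$$|u_{k+1}^3-u_k^3|\le6M\gamma_k(u_k^2+u_{k+1}^2).$$

The right side is summable, since $\gamma_k\le2\gamma_{k+1}$. Thus $\{u_k\}$ converges. Its limit is zero because $\sum\gamma_k=\infty$. **QED**

## 4 Proof of Theorem 2.2

**Parts (a) and (b).** By Theorem 3.3, almost surely $L\subset\mathcal E$. Let $J$ be the projection of $L$ on the first axis. By compactness, $J$ is the limit set of the first coordinates of the $x_k$. These form a bounded real sequence whose increments tend to zero, so $J$ is a point or a compact interval. Since $L\subset\mathcal E$,

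$$L=\{(s,g(s)):s\in J\},\qquad f(g(s))=s\quad\text{for } s\in J. \tag{6}$$

Thus $g$ is continuous and injective on $J$. It is therefore strictly monotone there, and its inverse is the restriction of $f$ to $g(J)$. This proves (a). An arc is uncountable, and a bounded sequence with one limit point converges, so (b) follows.

**Part (c).** The map $\hat\nu$ is continuous. Indeed, let $z_j\to z$ in $I^2$. By Hypothesis 1.1, almost surely neither player is indifferent at $z$. In that case the best responses at $z_j$ equal those at $z$ for all large $j$. Bounded convergence gives $\hat\nu(z_j)\to\hat\nu(z)$.

Fix a profile $a$. By (1), the variables $c_k=\mathbf 1\{a_{k+1}=a\}-\hat\nu(x_k)_a$ are bounded martingale differences. Hence $\sum\gamma_kc_k$ converges almost surely, and Kronecker's lemma gives

$$C_{m+1}[a]-\frac1{m+1}\sum_{k=1}^m\hat\nu(x_k)_a\ \longrightarrow\ 0\quad\text{almost surely.}$$

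By continuity of $\hat\nu$,

$$C_k\to\hat\nu(\lim_j x_j)\quad\text{almost surely on the event that }\{x_j\}\text{ converges.} \tag{7}$$

This contains (c). **QED**

## 5 Proof of Theorem 2.3

By Theorem 2.2(a) and (7), it suffices to show that $L$ is almost surely a point. Fix a sample path as in Lemma 3.2, and suppose that the interval $J$ in (6) has positive length. Choose $p\in L$ whose first coordinate is interior to $J$. Then $p$ is interior to the rectangle $R=J\times g(J)$. Define

$$v(s,t)=g(s)-t,\qquad \Psi(z)=\|z-p\|+M|v(z)|.$$

The function $\Psi$ is Lipschitz on the plane and vanishes at $p$. We first show that

$$\Psi(z+\gamma F(z))\le\Psi(z)\qquad\text{for } z\in R,\quad 0<\gamma\le\frac1{1+K^2}. \tag{8}$$

Write $z=(s,t)$, $v=v(z)$ and $z'=(s',t')=z+\gamma F(z)$. By (6),

$$|f(t)-s|=|f(t)-f(g(s))|\le K|v|,$$

and so $\|z'-z\|\le\gamma M|v|$.

The point $s'$ lies between $s$ and $f(t)$, both of which belong to $J$. As $g$ is monotone on $J$, the difference $g(s')-g(s)$ lies between $0$ and $g(f(t))-g(s)=-v$. Its absolute value is at most $K|s'-s|\le K^2\gamma|v|$. It therefore equals $-\theta v$ for some $\theta\in[0,K^2\gamma]$, and

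$$v(z')=(1-\gamma)v+g(s')-g(s)=(1-\gamma-\theta)v.$$

Since $\gamma+\theta\le1$, we get $|v(z')|\le(1-\gamma)|v|$. Thus the second term of $\Psi$ falls by at least $\gamma M|v|$, while the first rises by at most that amount. This proves (8).

By (4), $y_{k+1}$ is within $M\gamma_k\|r_k\|$ of $y_k+\gamma_kF(y_k)$. Hence there is a constant $c$ such that

$$\Psi(y_{k+1})\le\Psi(y_k)+c\,\gamma_k\|r_k\|\qquad\text{whenever } y_k\in R \text{ and } k\ge K^2. \tag{9}$$

Take any $\delta>0$ so small that the disk of radius $\delta$ about $p$ lies in $R$. Since $p$ is a limit point of $\{y_k\}$, Lemma 3.2 provides $m\ge K^2$ with

$$\Psi(y_m)+c\sum_{k\ge m}\gamma_k\|r_k\|<\delta.$$

Induction using (9) gives $\|y_k-p\|\le\Psi(y_k)<\delta$ for all $k\ge m$. As $\delta$ is arbitrarily small, $L=\{p\}$. This contradicts the assumption on $J$. **QED**

## 6 References

Anikushin, M. (2026): "On the Bendixson criterion for attractors of dynamical systems in metric spaces", arXiv:2611.10918.

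Benaïm, M. (1996): "A dynamical system approach to stochastic approximations", *SIAM Journal on Control and Optimization* **34**, pp 437–472.

Benaïm, M. (1999): "Dynamics of stochastic approximation algorithms", *Séminaire de Probabilités XXXIII*, Lecture Notes in Mathematics 1709, pp 1–68. Berlin: Springer.

Benaïm, M. (2016): "On strict convergence of stochastic gradients", arXiv:1610.03278.

Benaïm, M. & Hirsch, M.W. (1997): "Learning processes, mixed equilibria and dynamical systems arising from repeated games", preprint of October 31. Published in revised form as "Mixed equilibria and dynamical systems arising from fictitious play in perturbed games", *Games and Economic Behavior* **29** (1999), pp 36–72.

Bendixson, I. (1901): "Sur les courbes définies par des équations différentielles", *Acta Mathematica* **24**, pp 1–88.

Bertsekas, D.P. & Tsitsiklis, J.N. (2000): "Gradient convergence in gradient methods with errors", *SIAM Journal on Optimization* **10**, pp 627–642.

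Fudenberg, D. & Kreps, D.M. (1993): "Learning mixed equilibria", *Games and Economic Behavior* **5**, pp 320–367.

Hirsch, M.W. & Pugh, C.C. (1988): "Cohomology of chain recurrent sets", *Ergodic Theory and Dynamical Systems* **8**, pp 73–80.

Hofbauer, J. & Hopkins, E. (2005): "Learning in perturbed asymmetric games", *Games and Economic Behavior* **52**, pp 133–152.

Hofbauer, J. & Sandholm, W.H. (2002): "On the global convergence of stochastic fictitious play", *Econometrica* **70**, pp 2265–2294.

Kaniovski, Y.M. & Young, H.P. (1995): "Learning dynamics in games with stochastic perturbations", *Games and Economic Behavior* **11**, pp 330–363.

Kushner, H.J. & Yin, G.G. (2003): *Stochastic Approximation and Recursive Algorithms and Applications*, second edition. New York: Springer.
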